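# Largest Biclusters in a Random Matrix without the Second Moment Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an $n\times m$ matrix generated by a fixed memoryless source over a finite alphabet. Suppose that the largest symbol probability is $Q^{-1}<1$ and that each of $n,m$ is bounded by a polynomial in the other. Park and Szpankowski proved that the largest square submatrix with identical rows has area between $(1-\varepsilon)\log_Q^2 nm$ and $(1+\varepsilon)\log_Q^2 nm$, except with probability $O(\log^6(nm)/nm)$. We give a short, self-contained proof with no variance calculation and no counting of overlaps. We cut the matrix into blocks and make each block constant along its rows or along its columns. This can only make the desired submatrix less likely, and it allows its rows and columns to be chosen one at a time. The proof determines the side of the square up to $O(\log\log nm)$, with an error probability smaller than every fixed power of $1/nm$. Under the same assumptions, we also derive the asymptotic area of the largest bicluster of arbitrary shape.

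**Keywords:** Random matrix, bicluster, balanced biclique, stochastic comparison, percolation.

---

## 1 Introduction

A group of genes may behave alike under some experimental conditions and differently under others. When expression levels are recorded as symbols of a finite alphabet, such a group appears as a submatrix with identical rows, called a *bicluster*. Its rows and columns need not be adjacent. To judge whether an observed bicluster is meaningful, one needs to know how large a bicluster arises by chance.

Park and Szpankowski (2005) answered this question for an $n\times m$ matrix with independent, identically distributed entries and polynomially related dimensions. If $Q^{-1}<1$ is the largest symbol probability, then with high probability (whp) the largest square bicluster has side asymptotic to $\log_Q nm$. Without a restriction on shape, the largest bicluster has one bounded side and area of order $\max\{n,m\}$.

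The difficult part is the lower bound for squares. Fixing the columns and searching for suitable rows gives a side of about $\log_Q n$. Fixing the rows gives about $\log_Q m$. The theorem says that these two quantities can be added. Park and Szpankowski obtain this by the second moment method: they classify pairs of submatrices by their numbers of common rows and columns and estimate the resulting double sum.

The same question for submatrices of ones concerns balanced bicliques in a random bipartite graph (cf. Dawande et al. (2001)). It is the bipartite form of the clique problem solved by Bollobás and Erdős (1976) and Matula (1976). For square binary matrices, Sun and Nobel (2008) confined the side to three values, a finer result that we do not recover. Biró et al. (2020) treated densities tending to one by combining the second moment with Talagrand's inequality. Dhawan et al. (2025) used the first and second moments for other fixed aspect ratios. Every earlier proof of the sharp lower bound that we know rests on an estimate for overlapping pairs.

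In this paper we avoid that estimate. To find a square of side $a=s+t$, we cut the matrix into $a\times a$ blocks and replace it by a less favorable matrix. In the new matrix, a row has to pass only $s$ tests and a column only $t$ tests, whichever other rows and columns are selected. We can therefore take $s\approx\log_Q n$ and $t\approx\log_Q m$. The argument needs only conditioning and Boole's inequality. It treats $n\ne m$ directly and improves the error probability of Park and Szpankowski.

The replacement step is an instance of the comparison method of McDiarmid (1980, 1981), which is related to the comparison of site and bond percolation in Hammersley (1961). We prove the case we need in a few lines. A division into blocks was used by Izhakian et al. (2011) for triangular submatrices, where it precedes a variance calculation. Our contribution is to apply the comparison along rows in some blocks and along columns in the others, so that the choices of rows and columns separate. We have not found this argument in the literature.

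Section 2 contains the definitions and statements, and Section 3 the proofs.

## 2 Main Results

Let $M$ be an $n\times m$ matrix with independent entries from an alphabet $\mathcal A=\{1,\dots,V\}$, where symbol $i$ has a fixed probability $p_i$. We assume that $p=\max_i p_i<1$ and write

$$Q=1/p,\qquad L=\log_Q nm,\qquad P_r=p_1^r+\cdots+p_V^r .$$

Thus $P_r$ is the probability that $r$ given entries agree, and $P_r\le p^{r-1}$. As in Park and Szpankowski (2005), we let $n,m\to\infty$ with

$$m=O(n^k)\quad\text{and}\quad n=O(m^k) \tag{1}$$

for some constant $k>0$. Implied constants may depend on the source and on the constants in (1).

A submatrix is *matching* if its rows are identical. Every submatrix of a matching submatrix is again matching. Let $K_{n,m}$ be the largest side of a square matching submatrix of $M$, and let $W_{n,m}$ be the largest area of a matching submatrix of any shape.

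We begin with squares. Statement (3) below is the main theorem (Theorem 2.1) of Park and Szpankowski (2005).

**Theorem 2.1** *Let $M$ be generated by a fixed memoryless source with $p<1$, and assume (1). For every fixed $C>0$,*

$$\Pr\{L-6\log_Q L-2\le K_{n,m}\le L+1\}=1-O\big((nm)^{-C}\big). \tag{2}$$

*In particular, for every fixed $\varepsilon>0$, the area of the largest square matching submatrix satisfies*

$$\Pr\left\{(1-\varepsilon)\log_Q^2 nm\le K_{n,m}^2\le(1+\varepsilon)\log_Q^2 nm\right\}=1-O\left(\frac{\log^6 nm}{nm}\right). \tag{3}$$

For completeness we also treat arbitrary shapes. Put

$$A=\max_{r\ge1} rP_r,\qquad B=\max_{c\ge1}cp^c,\qquad N=\max\{n,m\}.$$

The first two maxima are over integers. They are attained because both sequences tend to zero.

**Theorem 2.2** *Under the assumptions of Theorem 2.1, whp*

$$W_{n,m}=\max\{Am,Bn\}+O(N^{2/3}\log N). \tag{4}$$

*Moreover, whp every matching submatrix of area $W_{n,m}$ has one of the following forms.*

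*(i) It has $a^*$ rows and $P_{a^*}m+O(N^{2/3})$ columns, where $a^*P_{a^*}=A$.*

*(ii) It has $b^*$ columns and $p^{b^*}n+O(N^{2/3})$ rows, where $b^*p^{b^*}=B$, and all its symbols have probability $p$.*

**Remark 1:** This is Theorem 2.2 of Park and Szpankowski (2005) with two adjustments. First, their equalities have to be read asymptotically, and we supply error terms. Second, their value $b^*=\max\{1,\lfloor1/\log Q\rfloor\}$ does not always maximize $cp^c$. For $p=0.7$ it equals $2$, although $3p^3=1.029>0.98=2p^2$. A valid choice is $b^*=\lfloor 1/(1-p)\rfloor$, since $cp^c\ge(c-1)p^{c-1}$ exactly when $c\le1/(1-p)$.

**Remark 2:** The proof of (2) also applies to the side of the largest balanced biclique in a random bipartite graph with any fixed edge probability $p\in(0,1)$ and part sizes satisfying (1). One replaces $P_a$ by $p^a$ in the upper bound. The lower bound already produces a submatrix of ones.

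## 3 Analysis

The proof of Theorem 2.1 uses no outside results. For Theorem 2.2 we also need a standard bound on binomial tails.

### 3.1 Proof of Theorem 2.1

The upper bound is the usual first moment estimate. For $a=\lceil L\rceil+1$ we have $nm\,p^{a-1}\le1$, so

$$\Pr\{K_{n,m}>\lceil L\rceil\}\le\binom na\binom ma P_a^a\le\frac{(nm\,p^{a-1})^a}{(a!)^2}\le\frac1{(\lceil L\rceil+1)!^{\,2}}. \tag{5}$$

The lower bound comes from the following inequality.

**Lemma 3.1** *If $s,t$ are positive integers and $a=s+t\le\min\{n,m\}$, then*

$$\Pr\{K_{n,m}<a\}\le a(1-p^s)^{\lfloor n/a\rfloor}+a(1-p^t)^{\lfloor m/a\rfloor}. \tag{6}$$

**Proof:** Write $1$ for one fixed symbol of probability $p$, and $0$ for all other symbols. Take disjoint sets $R_1,\dots,R_a$ of $\lfloor n/a\rfloor$ rows each, and disjoint sets $C_1,\dots,C_a$ of $\lfloor m/a\rfloor$ columns each. A *transversal* is a submatrix formed by one row from each $R_i$ and one column from each $C_j$. It has exactly one entry in each *block* $R_i\times C_j$. Let $F$ be the event that no transversal consists entirely of ones. Then $\Pr\{K_{n,m}<a\}\le\Pr\{F\}$.

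We can make a block *row-constant* by copying its first column into all its columns, or *column-constant* by copying its first row into all its rows. The blocks remain independent of one another. We claim that

> applying either operation to a block that has not yet been changed cannot decrease the probability of $F$.

Indeed, condition on all the other blocks. They determine the set $S$ of positions in our block that lie on a transversal whose other $a^2-1$ entries are ones. Both before and after the operation, $F$ holds exactly when the block is zero throughout $S$. Before the operation, this has probability $(1-p)^{|S|}$. Afterwards it has probability $(1-p)^d$, where $d$ is the number of rows (respectively, columns) that meet $S$. Since $d\le|S|$, the claim follows.

Now change the blocks one at a time. Make $R_i\times C_j$ row-constant if $(i+j)\bmod a\in\{0,\dots,s-1\}$, and column-constant otherwise. By the claim, it suffices to bound the probability of $F$ in the final matrix.

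Each row of $R_i$ crosses exactly $s$ row-constant blocks. Call it *good* if its value in all of them is $1$. Each column of $C_j$ crosses exactly $t$ column-constant blocks. Call it *good* if its value in all of them is $1$. Rows are good independently with probability $p^s$, and columns are good independently with probability $p^t$.

A good row and a good column always meet in a $1$: the row ensures this in a row-constant block, and the column in a column-constant block. Hence $F$ implies that some $R_i$ has no good row or some $C_j$ has no good column. Boole's inequality gives (6). $\square$

**Example 3.1** *For $n=m=4$ and $s=t=1$, the final matrix is*

$$\left[\begin{array}{cc|cc} x_1&x_1&y_3&y_4\\ x_2&x_2&y_3&y_4\\ \hline y_1&y_2&x_3&x_3\\ y_1&y_2&x_4&x_4\end{array}\right],$$

*where the eight bits are independent. The transversal with rows $i,i'$ and columns $j,j'$ has entries $x_i,x_{i'},y_j,y_{j'}$, so its four indices can be chosen separately.*

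To finish the proof of the theorem, take

$$s=\lfloor\log_Q(n/L^3)\rfloor,\qquad t=\lfloor\log_Q(m/L^3)\rfloor,\qquad a=s+t .$$

By (1), $L=O(\log\min\{n,m\})$. For large $n$ and $m$ we therefore have $s,t\ge1$ and

$$L-6\log_QL-2\le a\le L\le\min\{n,m\}.$$

Since $p^s\ge L^3/n$ and $\lfloor n/a\rfloor\ge n/(2L)$, we get $(1-p^s)^{\lfloor n/a\rfloor}\le e^{-L^2/2}$. The same bound holds for the columns, so Lemma 3.1 yields

$$\Pr\{K_{n,m}<L-6\log_QL-2\}\le 2Le^{-L^2/2}. \tag{7}$$

The right-hand sides of (5) and (7) decay faster than any exponential in $L$. As $nm=Q^L$, this proves (2). Both endpoints in (2) are $(1+o(1))L$, so (3) follows on taking $C=1$. $\square$

### 3.2 Proof of Theorem 2.2

Following Park and Szpankowski (2005), we fix the short side of a submatrix, so that the length of its long side is binomial. Let $h=\lceil L\rceil=O(\log N)$. We consider two kinds of matching submatrices, possibly empty, and call them *candidates*.

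- For a set $I$ of $r$ rows, $1\le r\le h$, take all columns that are constant on $I$. Their number is binomial with parameters $m$ and $P_r$. The mean area is $rP_rm$.
- For a set $J$ of $c$ columns, $1\le c\le h$, and a word $w\in\mathcal A^c$, take all rows that read $w$ on $J$. Their number is binomial with parameters $n$ and $P(w)=p_{w_1}\cdots p_{w_c}\le p^c$. The mean area is $cP(w)n$.

Once $h$ is large enough, the largest of these means is $\mu=\max\{Am,Bn\}$.

**Proof of (4):** By Hoeffding (1963), a binomial variable $Z$ with at most $N$ trials satisfies

$$\Pr\{|Z-\mathbf E Z|\ge x\}\le2e^{-2x^2/N}\qquad(x>0).$$

There are at most $2h(VN)^h=e^{O(\log^2N)}$ candidates. Taking $x=N^{2/3}$, we see that whp all the binomial variables above are within $N^{2/3}$ of their means. By (5), also $K_{n,m}\le h$ whp. Assume from now on that both events hold.

The area of each candidate is within $D=hN^{2/3}$ of its mean. Every matching submatrix has at most $h$ rows or at most $h$ columns, so it is contained in a candidate. Thus every largest matching submatrix is a candidate, and $|W_{n,m}-\mu|\le D$.

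**Proof of (i) and (ii):** Only finitely many of the numbers $rP_r$ and $|w|P(w)$ exceed any given positive level. Hence there is a constant $\theta<1$ such that $rP_r<A$ implies $rP_r\le\theta A$, and $|w|P(w)<B$ implies $|w|P(w)\le\theta B$. A candidate with such an $r$ or $w$ has area at most $\theta\mu+D$. For large $N$ this is less than $\mu-D\le W_{n,m}$, because $\mu\ge pN$ and $D=o(N)$.

A largest candidate is therefore either of the first kind with $rP_r=A$, or of the second kind with $cP(w)=B$. The first case is (i). In the second case, $B=cP(w)\le cp^c\le B$ forces $cp^c=B$ and $P(w)=p^c$, which gives (ii). $\square$
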